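# A short proof of geometric ergodicity for synchronized step Markov chain Monte Carlo, under necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SYNCE coupling of Muchandimath and Gorodetsky drives two random walk Metropolis chains with the same increments and the same uniform variables. Their main theorem asserts that, for positive continuous targets with super-exponential tails, the pair has a unique invariant probability measure and converges to it at an explicit geometric rate. This is false as stated, so we cannot prove it under its original hypotheses. We prove instead that geometric ergodicity holds exactly when the targets are not translates of each other and both acceptance rates are bounded away from zero. The original rate formula then holds for the three-step kernel. The proof is short and self-contained, and a reflection argument replaces the theory of irreducible chains. Uniqueness holds without any tail condition for targets that are not translates. For continuously differentiable translates, it holds only in dimension one.

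*Keywords:* Markov chain Monte Carlo, multilevel Monte Carlo, coupling, common random numbers, geometric ergodicity

## 1. Introduction

Posterior expectations in Bayesian inverse problems are usually computed by Markov chain Monte Carlo (MCMC), at the price of one forward solve per sample. Multilevel MCMC [2] lowers this price by writing the expectation as a sum of differences between successive model fidelities. Each difference is estimated from a pair of coupled chains. The marginal targets of the pair are prescribed, but its joint equilibrium is not, so existence, uniqueness and convergence all require proof.

Madrigal-Cianci et al. [3] treat these questions for shared independent proposals, and Madrigal Cianci [4] treats maximally coupled proposals. Building on Pinto and Neal [5], Muchandimath and Gorodetsky [1] introduce SYNCE, in which the chains share a random walk increment. Their Theorem 4.1 is the closest earlier work, and we know of no other convergence proof for this kernel. For identical targets, Neal [6, Section 3.1] observes that chains sharing increments coalesce with probability zero. Papp and Sherlock [7] show that such chains fail to contract in a high-dimensional Gaussian limit. For a single chain, Roberts and Tweedie [8] and Jarner and Hansen [9] show that light tails alone do not give geometric ergodicity.

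These phenomena affect [1, Theorem 4.1]. Its convergence claim fails already for the first numerical example of [1], and its uniqueness claim fails for two shifted Gaussians in the plane. We therefore determine when the conclusions are true and prove them in those cases. We make three contributions.

1. We characterize geometric ergodicity of SYNCE and give an explicit rate (Theorem 3.1).
2. We give an elementary proof. Its new step is that the offsets reachable from any state carry more than half the mass of one fixed probability density, so any two states can reach a common offset (Lemma A.1).
3. We decide uniqueness for continuously differentiable translates (Proposition 3.1) and give counterexamples to the original statement (Section 4).

The remaining ingredients are known, and we prove them in full. The marginal drift criterion is due to [8, 9], and the averaged Lyapunov function is used in [1, 4]. The contraction argument is that of Hairer and Mattingly [10], in the form given by Qin [11, Theorem 1.3.5].

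## 2. Background

We first define the coupled kernel and then recall what [1] claims about it.

### 2.1. SYNCE coupling

Fix a level $\ell$ and write $f=\pi_\ell$ and $g=\pi_{\ell-1}$ for the target densities on $X=\mathbb R^d$. Let $q$ be the density of $\mathcal N(0,C_\ell)$, with $C_\ell$ positive definite. For $\pi\in\{f,g\}$, define the acceptance probability and the acceptance rate by
$$
\alpha_\pi(x,x')=1\wedge\frac{\pi(x')}{\pi(x)},\qquad a_\pi(x)=\int q(\eta)\,\alpha_\pi(x,x+\eta)\,d\eta .
$$
The SYNCE kernel $P$ [1, Algorithms 2 and 8] draws independent $\eta\sim q$ and $u\sim\mathcal U(0,1)$, and sends $s=(x,y)$ to
$$
\big(x+\eta\,\mathbf 1\{u<\alpha_f(x,x+\eta)\},\ \ y+\eta\,\mathbf 1\{u<\alpha_g(y,y+\eta)\}\big). \tag{1}
$$
Each coordinate is a Metropolis chain and preserves its target.

We call $z=y-x$ the *offset* of $s$, and write $L_z$ for the set of states with offset $z$. A step is a *joint move* if both chains accept, and a *solo move* if exactly one does. Only solo moves change the offset, and they change it by $\pm\eta$.

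We write $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. As in [1], $P$ is *geometrically ergodic* if there are an invariant probability measure $\mu$, a function $\hat V:X^2\to[1,\infty)$, and constants $R<\infty$ and $\rho\in(0,1)$ such that
$$
\|P^n(s,\cdot)-\mu\|_{TV}\le R\,\hat V(s)\,\rho^n\qquad\text{for all } n\ge0,\ s\in X^2. \tag{2}
$$

### 2.2. The original statement

The hypotheses of [1] on the targets are the following. Its condition on the proposal holds automatically for our Gaussian $q$.

**Assumption 2.1.** For $\pi\in\{f,g\}$:

- **(A.1)** $\pi$ is positive and continuous.
- **(A.2)** $\pi$ is differentiable for large $|x|$, and $\langle x/|x|,\nabla\log\pi(x)\rangle\to-\infty$ as $|x|\to\infty$.

Under this assumption alone, [1, Theorem 4.1] makes three claims. First, $P$ has a unique invariant probability measure, with marginals $f$ and $g$. Second, (2) holds. Third, $\rho$ is given by an explicit formula involving a one-step minorization constant $\delta\propto\epsilon_q\pi_{\min}/\pi_{\max}$.

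## 3. Theoretical analysis

We now state and prove the corrected theorem, and then compare it with the original.

### 3.1. Main theorem

Two conditions are missing from Assumption 2.1.

- **(C.1)** There is no $z\in X$ with $g(\cdot+z)=f$.
- **(C.2)** $a_*:=\min\{\inf_x a_f(x),\ \inf_x a_g(x)\}>0$.

**Theorem 3.1 (Ergodicity of the SYNCE kernel).** *Let Assumption 2.1 hold.*

1. *$P$ has an invariant probability measure $\mu$ with marginals $f$ and $g$. Under (C.1), it has no other invariant probability measure. Neither statement needs (A.2).*
2. *$P$ is geometrically ergodic if and only if (C.1) and (C.2) hold.*
3. *In that case, (2) holds with $R=\rho^{-2}\big(2+b/(1-\Lambda)\big)$ and $\rho^3=\inf_{r\in(0,1)}\rho_r<1$, where*
$$
\rho_r=\max\left\{(1-\delta)^r(2\hat b+1)^{1-r},\ \Big(\hat\Lambda+\frac{2\hat b+1-\hat\Lambda}{\Delta+1}\Big)^{1-r}\right\}. \tag{3}
$$
*The Lyapunov function and the constants are as follows.*
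   - *$\hat V$, $\Lambda$ and $b$ are those of Lemma A.3, and $\hat\Lambda=\Lambda^3$, $\hat b=(1+\Lambda+\Lambda^2)b$.*
   - *$\Delta$ is any number greater than $2b/(1-\Lambda)$.*
   - *$\delta=\kappa\,(\epsilon_q\pi_{\min}/\pi_{\max})^3$ is the constant of Lemma A.2 for $S=\{\hat V\le\Delta\}$. The factor $\kappa>0$ is given by the integral (6).*

**Proof.** We use two estimates proved in Appendix A. Lemma A.2 shows that three-step transition laws overlap, and Lemma A.3 gives $P\hat V\le\Lambda\hat V+b$.

*Existence.* We use the Krylov–Bogoliubov construction. Let $\Pi$ be the law with density $\Pi(x,y)=f(x)g(y)$. The averages $N^{-1}\sum_{n<N}\Pi P^n$ all have marginals $f$ and $g$, so they are tight. By Prokhorov's theorem, a subsequence converges weakly to some $\mu$ with the same marginals.

The map (1) is continuous at $s$ unless $u$ equals one of the two acceptance probabilities, which is a null event. Hence $P$ preserves bounded continuous functions, and $\mu$ is invariant.

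*Uniqueness.* Suppose that $\mu'\ne\mu$ is another invariant probability measure, and put $\nu=\mu-\mu'$. Then $\nu^\pm P\ge(\nu P)^\pm=\nu^\pm$, and the total masses agree. Thus $\nu^+$ and $\nu^-$ are invariant, nonzero and mutually singular. It follows that there are a set $A$ and states $s,t$ with $P^3(s,A)=1$ and $P^3(t,A)=0$. This contradicts Lemma A.2 for $S=\{s,t\}$.

*Necessity of (C.1).* Suppose that $g(\cdot+z)=f$. On $L_z$ the two acceptance probabilities coincide, so the chain never leaves $L_z$. It almost surely never enters $L_z$ from outside, because $\eta$ has no atoms. Therefore
$$
\|P^n(s,\cdot)-P^n(t,\cdot)\|_{TV}=1\qquad\text{for all } n\ge0,\ s\in L_z,\ t\notin L_z, \tag{4}
$$
which rules out (2).

*Necessity of (C.2).* If (2) holds, its limit is the only invariant probability measure, so it has marginals $f$ and $g$. Hence $\mu(\{x\}\times X)=0$, whereas $P^n((x,y),\{x\}\times X)\ge(1-a_f(x))^n$. Taking $n$th roots in (2) gives $a_f(x)\ge1-\rho$ for every $x$. The same argument applies to $g$.

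*Sufficiency and the rate.* Iterating Lemma A.3 gives $P^3\hat V\le\hat\Lambda\hat V+\hat b$. Fix $r\in(0,1)$, and let $h$ be a bounded measurable function with
$$
|h(s)-h(t)|\le M\big(1+\hat V(s)+\hat V(t)\big)^{1-r}\qquad\text{for all } s,t. \tag{5}
$$
We claim that $P^3h$ satisfies (5) with $\rho_rM$ in place of $M$.

Given $s$ and $t$, put $v=\hat V(s)+\hat V(t)$. Take a maximal coupling $(s',t')$ of $P^3(s,\cdot)$ and $P^3(t,\cdot)$, that is, one for which $\mathbb P(s'\ne t')$ equals their total variation distance. By Hölder's inequality,
$$
\frac{|P^3h(s)-P^3h(t)|}{(1+v)^{1-r}}
\le M\,\mathbb P(s'\ne t')^r\Big(\frac{1+\hat\Lambda v+2\hat b}{1+v}\Big)^{1-r}
= M\,\mathbb P(s'\ne t')^r\Big(\hat\Lambda+\frac{2\hat b+1-\hat\Lambda}{1+v}\Big)^{1-r}.
$$
If $v\le\Delta$, both states lie in $S$, so $\mathbb P(s'\ne t')\le1-\delta$, and the last bracket is at most $2\hat b+1$. If $v>\Delta$, we bound the probability by one and replace $v$ by $\Delta$. These bounds are the two terms of (3), which proves the claim.

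For $i\in\{0,1,2\}$, the function $h=P^i\mathbf 1_A$ satisfies (5) with $M=1$. Apply the claim repeatedly and integrate over $t\sim\mu$ to get
$$
\|P^n(s,\cdot)-\mu\|_{TV}\le\big(1+\hat V(s)+\mu(\hat V)\big)\,\rho_r^{\lfloor n/3\rfloor}.
$$
Lemma A.3 shows that $\mu(\hat V)$ is finite, so invariance gives $\mu(\hat V)\le b/(1-\Lambda)$. Taking the infimum over $r$ yields (2).

Finally, the second term of (3) is less than one because $\Delta>2b/(1-\Lambda)=2\hat b/(1-\hat\Lambda)$. The first term is less than one for $r$ near $1$. Hence $\rho<1$. ∎

For translates, uniqueness depends on the dimension. We prove the following in the supplementary material. It plays no part in the proof of Theorem 3.1.

**Proposition 3.1.** *Let Assumption 2.1 hold, let $f$ be continuously differentiable, and let $g$ be a translate of $f$. Then $P$ has a unique invariant probability measure if and only if $d=1$.*

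### 3.2. Convergence analysis and comparison

**One step versus three.** The argument in [1, Lemmas A.1 and A.2] asserts Lebesgue irreducibility and minorization in one step. However, every step preserves at least one of $x$, $y$ and $y-x$, so $P(s,\cdot)$ is carried by a Lebesgue null set.

Now take four states that differ pairwise in all three of these quantities. By the pigeonhole principle, no point shares one of the quantities with each of the four. Thus no one-step minorization holds on a set with nonempty interior, and the constant $\delta$ of [1] must be zero on such a set. This is why (3) is stated for $P^3$.

**Dependence on the targets.** Translating $g$ only translates the second coordinate of the chain. The true convergence rate therefore does not depend on the distance between the targets, which supports the intuition of [1].

The speed of convergence does depend on their relative shape. Let $m_w$ be the law of $(x,x+w)$ with $x\sim f$. Since $\mu(L_w)=0$ for all but countably many $w$, Lemma S.1 gives, for those $w$,
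$$
\|m_wP^n-\mu\|_{TV}\ge1-3n\,\|f-g(\cdot+w)\|_{L^1}.
$$
So the joint law converges slowly when the targets are nearly translates, as they are at the fine levels of a convergent hierarchy. The convergence of the two marginal chains is unaffected.

**Tools used.** Table 1 compares the two arguments. Beyond basic measure theory, ours uses only Prokhorov's theorem, Steinhaus's theorem and the existence of maximal couplings.

| Step | Argument of [1] | This paper |
|---|---|---|
| Irreducibility and aperiodicity | Both required | Replaced by Lemma A.1 |
| Local mixing | [12, Theorem 6.2.5] | Direct three-step bound |
| Marginal drift | Quoted | One radial integral |
| Joint drift | Four cases | Average of two inequalities |
| Convergence and rate | [12, Theorem 15.0.1] and [11, Theorem 1.3.5] | Hölder's inequality |

*Table 1. Ingredients of the two arguments.*

## 4. Examples

All three examples satisfy Assumption 2.1. The first two are the Gaussian test problems of [1, Sections 5.1 and 5.2].

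### 4.1. Shifting Gaussian

The targets $\pi_\ell=\mathcal N(2^{2-\ell},1)$ are translates of one another. By (4), the convergence claim of [1, Theorem 4.1] fails at every level. For shifted Gaussians with a common covariance in dimension $d\ge2$, Proposition 3.1 shows that the uniqueness claim fails too.

### 4.2. Rotating-shifting Gaussian

Here successive targets are Gaussians with different covariances, so (C.1) holds. For a Gaussian target with precision matrix $\Omega$, at least one of the increments $\pm\eta$ is accepted with probability at least $e^{-\langle\eta,\Omega\eta\rangle/2}$, whatever the current state. Since $q$ is symmetric, (C.2) holds. The coupled chain is therefore geometrically ergodic at every level.

### 4.3. Narrowing ridge

This example goes back to [8, 9]. Let $f(x)\propto\exp(-x_1^2-x_1^2x_2^2-x_2^2)$ on $\mathbb R^2$, and let $g$ be Gaussian. Then (C.1) holds, and (A.2) holds because $\langle x,\nabla\log f(x)\rangle\le-2|x|^2$. At $x=(\lambda,0)$,
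$$
\frac{f(x+\eta)}{f(x)}=\exp\big(\lambda^2-(\lambda+\eta_1)^2(1+\eta_2^2)-\eta_2^2\big).
$$
This ratio tends to zero as $\lambda\to\infty$ whenever $\eta_2\neq0$. Hence $a_f(\lambda,0)\to0$ and (C.2) fails. The invariant probability measure is unique, but the chain is not geometrically ergodic.

## 5. Conclusions

The convergence theorem of [1] needs two further hypotheses. Under its original assumptions, these are necessary and sufficient for geometric ergodicity, and its rate formula holds for the three-step kernel. The proof rests on a reflection argument, a three-step density bound and a standard drift estimate. We have not treated the adaptive and resynchronized variants of SYNCE, or uniqueness for translates that are not continuously differentiable.

## Appendix A. Proof of Theorem 3.1

We prove the reachability, overlap and drift lemmas in that order. The first two do not use (A.2). For $z\in X$ and $t\in X^2$, define
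$$
\sigma_z(x,y)=(y-z,\ x+z),\qquad D_z(t)=\Big(1-\frac{\Pi(\sigma_zt)}{\Pi(t)}\Big)^+ .
$$
The map $\sigma_z$ is the reflection in $L_z$, and it exchanges $L_w$ with $L_{2z-w}$. The function $D_z(t)$ is jointly continuous, with values in $[0,1]$. It is the probability of rejecting a swap in Geyer's Metropolis-coupled chains [13], here with a shift by $z$.

Put
$$
N(z)=\{w\in X:\ D_z>0\text{ somewhere on }L_w\}.
$$
This set is open. Inequality (7) below shows that it consists of offsets reachable from $z$.

**Lemma A.1 (Common offsets).** *Under (A.1) and (C.1), $N(z_1)\cap N(z_2)\neq\emptyset$ for all $z_1,z_2\in X$.*

**Proof.** Let $H(w)=\int\Pi(x,x+w)\,dx$ be the probability density of the offset under $\Pi$. It suffices to show that $\int_{N(z)}H>1/2$ for every $z$.

Set $\varphi(x)=g(x+z)/f(x)$. This function is not constant, by (C.1) and because $f$ and $g$ both integrate to one. Its periods therefore form a proper closed subgroup $G$ of $\mathbb R^d$. Steinhaus's theorem states that $A-A$ contains a neighbourhood of zero whenever $A$ has positive measure. Hence $G$ is a null set.

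Now $\Pi=\Pi\circ\sigma_z$ on all of $L_w$ means that $f(x)g(x+w)=f(x+w-z)g(x+z)$ for all $x$. This says exactly that $w-z\in G$, so it happens only for a null set of $w$.

If $w\notin N(z)$, then $\Pi\le\Pi\circ\sigma_z$ on $L_w$. For almost every such $w$, the inequality is therefore strict at some $t\in L_w$, and $H(w)$ is finite. Integrating over $L_w$ and using continuity gives $H(w)<H(2z-w)$. Moreover $D_z(\sigma_zt)>0$, so $2z-w\in N(z)$. Thus either $N(z)^c$ is null, or
$$
\int_{N(z)^c}H(w)\,dw<\int_{N(z)^c}H(2z-w)\,dw\le\int_{N(z)}H(w)\,dw .
$$
In both cases $\int_{N(z)}H>1/2$. ∎

Let $B$ be a closed ball centred at the origin. Write $\epsilon_q=\min_{4B}q$, and let $\pi_{\min}$ and $\pi_{\max}$ be the smallest and largest values taken by $f$ or $g$ on $3B$. Put $\beta=\pi_{\min}/\pi_{\max}$, and define
$$
J_B(z,w)=\int_{B\cap(B-w)}D_z(x,x+w)\,dx,\qquad
\kappa_B(z_1,z_2)=\int_{B^2}\min_{i=1,2}J_B(z_i,y-x)\,dx\,dy. \tag{6}
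$$

**Lemma A.2 (Three-step overlap).** *Assume (A.1) and (C.1). Let $S\subset X^2$ be nonempty and compact, and let $Z$ be its set of offsets. For every sufficiently large $B$, we have $S\subset B^2$ and $\kappa:=\min_{Z^2}\kappa_B>0$. With $\delta=\kappa(\epsilon_q\beta)^3$,*
$$
\|P^3(s_1,\cdot)-P^3(s_2,\cdot)\|_{TV}\le1-\delta\qquad\text{for all } s_1,s_2\in S .
$$

**Proof.** *Two steps.* Let $s=(x,y)\in B^2$ have offset $z$, and let $t=(x',y')\in B^2$. Set
$$
\eta=x'+z-y',\qquad r_1=\frac{f(x')}{f(y'-z)},\qquad r_2=\frac{g(x'+z)}{g(y')},
$$
so that $D_z(t)=(1-r_2/r_1)^+$. There are two disjoint routes from $s$ to $t$.

- Move jointly to $(y'-z,y')$, and then propose $\eta$. Only the first chain accepts with probability $p_1=(1\wedge r_1-1\wedge r_2)^+$.
- Move jointly to $(x',x'+z)$, and then propose $-\eta$. Only the second chain accepts with probability $p_2=(1\wedge r_2^{-1}-1\wedge r_1^{-1})^+$.

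All points involved lie in $3B$, and all increments lie in $4B$. Each joint move is thus accepted with probability at least $\beta$, and $r_1,r_2^{-1}\ge\beta$. On each route, $t$ is an affine function of the two increments, with Jacobian of modulus one. Together the routes contribute a density of at least $\epsilon_q^2\beta(p_1+p_2)$ at $t$.

We claim that $p_1+p_2\ge\beta D_z(t)$. This is trivial unless $r_2<r_1$, which leaves three cases.

- If $r_1\le1$, then $p_1=r_1D_z(t)$.
- If $r_2\ge1$, then $p_2=r_2^{-1}D_z(t)$.
- If $r_2<1<r_1$, then $p_1+p_2=D_z(t)+(1-r_2)(1-r_1^{-1})$.

Hence, using only (A.1), every measurable $A\subset B^2$ satisfies
$$
\mathbb P_s(\text{the second step is solo and ends in }A)\ge(\epsilon_q\beta)^2\int_AD_z(t)\,dt. \tag{7}
$$

*The third step.* A further joint move carries each point of $L_w\cap B^2$ to any other, with density at least $\epsilon_q\beta$ in the first coordinate. Therefore
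$$
P^3(s,A)\ge(\epsilon_q\beta)^3\int_AJ_B(z,y'-x')\,dx'\,dy'.
$$
If $s_1,s_2\in B^2$ have offsets $z_1,z_2$, the laws $P^3(s_i,\cdot)$ thus dominate a common measure of mass $(\epsilon_q\beta)^3\kappa_B(z_1,z_2)$.

*Positivity.* By Lemma A.1, there are points $t_1,t_2$ with a common offset $w$ such that $D_{z_i}(t_i)>0$. Once both points are interior to $B^2$, both functions $J_B(z_i,\cdot)$ are positive near $w$, and so $\kappa_B(z_1,z_2)>0$.

The function $\kappa_B$ is continuous by bounded convergence, and it increases with $B$. The open sets $\{\kappa_B>0\}$ therefore form an increasing cover of the compact set $Z^2$, and one of them contains it. ∎

**Lemma A.3 (Drift).** *Let Assumption 2.1 and (C.2) hold. Put*
$$
V_\pi=(\max\pi/\pi)^{1/2},\qquad \hat V(x,y)=\tfrac12\big(V_f(x)+V_g(y)\big).
$$
*Then $\min\hat V=1$, the sublevel sets of $\hat V$ are compact, and $\hat V$ is integrable under every law with marginals $f$ and $g$. For each $\Lambda\in(1-a_*,1)$, the constant $b=\sup(P\hat V-\Lambda\hat V)$ lies in $[1-\Lambda,\infty)$.*

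**Proof.** By Assumption 2.1, $\pi(x)=O(e^{-|x|})$, which gives the first three assertions. Evaluating at a minimum of $\hat V$ gives $b\ge1-\Lambda$.

The Metropolis kernel $p_\pi$ satisfies
$$
\frac{p_\pi V_\pi(x)}{V_\pi(x)}=1-a_\pi(x)+I(x),\qquad I(x)=\int q(y-x)\,e^{-|\log\pi(y)-\log\pi(x)|/2}\,dy\le1 .
$$
We show that $I(x)\to0$ as $|x|\to\infty$.

Fix $M,K>0$. By (A.2), there is a $\lambda_M$ such that, for every unit vector $\xi$, the function $\psi(\lambda)=\log\pi(\lambda\xi)-\log\pi(x)$ has derivative at most $-M$ on $[\lambda_M,\infty)$. Let $\lambda_0$ be its zero there, or $\lambda_M$ if it has none. Then $|\psi(\lambda)|\ge M|\lambda-\lambda_0|$, so
$$
\int_{\lambda_M}^\infty e^{-|\psi(\lambda)|/2}\,d\lambda\le\frac4M .
$$
For large $|x|$, the ball of radius $K$ about $x$ lies in $\{\lambda_M\le|y|\le2|x|\}$. Its directions from the origin have spherical measure at most $c_d(K/|x|)^{d-1}$, where $c_d$ depends only on $d$. Polar coordinates give
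$$
\limsup_{|x|\to\infty}I(x)\le\frac{4c_d(2K)^{d-1}\max q}{M}+\int_{|\eta|>K}q(\eta)\,d\eta .
$$
Letting $M\to\infty$ and then $K\to\infty$ shows that $I(x)\to0$.

It follows that $p_\pi V_\pi\le\Lambda V_\pi$ outside a compact set. On that set, $p_\pi V_\pi\le2V_\pi$ is bounded. So $p_\pi V_\pi-\Lambda V_\pi$ is bounded above, and averaging over $\pi\in\{f,g\}$ gives $b<\infty$. ∎

## Supplementary material

### S.1. Time to the first solo move

Let $\tau$ be the time of the first solo move. Recall that $m_w$ is the law of $(x,x+w)$ with $x\sim f$.

**Lemma S.1.** *Under (A.1), $\mathbb P_{m_w}(\tau\le n)\le3n\,\|f-g(\cdot+w)\|_{L^1}$.*

**Proof.** Put $h=g(\cdot+w)$. The first coordinate has law $f$ at all times, and the offset equals $w$ before $\tau$. Hence, for every $k\ge1$,
$$
\mathbb P_{m_w}(\tau=k)\le\iint f(x)\,q(x'-x)\,|\alpha_f(x,x')-\alpha_h(x,x')|\,dx\,dx'.
$$
Since $\pi(x)\alpha_\pi(x,x')=\pi(x)\wedge\pi(x')$ and $\alpha_h\le1$,
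$$
f(x)\,|\alpha_f-\alpha_h|\le|f(x)\wedge f(x')-h(x)\wedge h(x')|+|f-h|(x)\le2|f-h|(x)+|f-h|(x').
$$
Integrating and summing over $k\le n$ gives the result. ∎

### S.2. Proof of Proposition 3.1

After translating the second coordinate, we may assume that $g=f$. The diagonal law $m_0$ is then invariant. Write $s_n$ for the chain and $z_n$ for its offset.

*The case $d\ge2$.* We show that the measure $\mu$ constructed in Theorem 3.1 has $\mu(L_0)=0$, so that $\mu\ne m_0$.

Let $B$ have radius $K$. As $z\to0$, uniformly on $B^2$,
$$
D_z(x,y)=\langle z,\nabla\log f(y)-\nabla\log f(x)\rangle^++o(|z|).
$$
For large $K$ and every unit vector $\xi$, (A.2) makes $\langle\xi,\nabla\log f(y)-\nabla\log f(x)\rangle$ positive at $(x,y)=(K\xi,-K\xi)$. The integral of its positive part over $B^2$ is therefore a positive continuous function of $\xi$. By (7), there is a $c>0$ such that, from any state of $B^2$ with sufficiently small offset $z$, a solo move occurs within two steps with probability at least $c|z|$.

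For small $\varepsilon>0$, let $W(z)=|z|^{-1}\mathbf 1\{0<|z|<\varepsilon\}$. A solo move changes the offset by $\pm\eta$, so
$$
\mathbb E\big[W(z_{n+1})\,\mathbf 1\{\text{step }n+1\text{ is solo}\}\mid s_n\big]\le2\max q\int W=C\varepsilon^{d-1}.
$$
The constant $C$ is finite because $d\ge2$. Splitting according to the last solo move, if any, among two steps gives
$$
\mathbb E[W(z_{n+2})\mid s_n]\le W(z_n)-c\,\mathbf 1\{s_n\in B^2,\ 0<|z_n|<\varepsilon\}+2C\varepsilon^{d-1}.
$$
Start the chain from $\Pi$. Then $z_0$ has a bounded density, every $\mathbb EW(z_n)$ is finite, and $z_n\ne0$ almost surely. Summing over $n$ gives
$$
\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb P(s_n\in B^2,\ |z_n|<\varepsilon)\le\frac{2C}{c}\,\varepsilon^{d-1}.
$$
By weak convergence, the same bound holds for the $\mu$-measure of the open set $\operatorname{int}(B^2)\cap\{|y-x|<\varepsilon\}$. Letting $\varepsilon\to0$ and then $K\to\infty$ gives $\mu(L_0)=0$.

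*The case $d=1$.* On $L_0$, the kernel $P$ is the Metropolis kernel for $f$. Each of its transition laws has a component with an everywhere positive density, so no two are mutually singular. By the uniqueness argument of Theorem 3.1, $m_0$ is the only invariant probability measure carried by $L_0$.

Suppose that an invariant probability measure $\mu'$ has $\mu'(L_0)<1$. Define
$$
\nu(A)=\mathbb P_{\mu'}(\text{step }k\text{ is solo and ends in }A),
$$
which does not depend on $k\ge1$. For $0\le n<N$, the events that the last solo move up to time $N$ occurs at step $N-n$ are disjoint. Adding their probabilities and letting $N\to\infty$ gives
$$
\sum_{n\ge0}\int\mathbb P_t(\tau>n)\,\nu(dt)\le1. \tag{8}
$$

Let $x_*$ be the largest maximizer of $f$. Then $D_z(x_*,x_*)>0$ for every $z\ne0$. Choose $B$ with $x_*$ in its interior and $\mu'(B^2\setminus L_0)>0$. Integrating (7) against $\mu'$ shows that $\nu$ dominates a continuous density on $B^2$ that is positive at $(x_*,x_*)$. So there are an open interval $U$ about $x_*$ and constants $c,\varepsilon>0$ such that, in the coordinates $t=(x,x+w)$,
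$$
\nu(dt)\ge c\,f(x)\,dx\,dw\qquad\text{for } x\in U,\ |w|<\varepsilon .
$$

The norm $\|f'\|_{L^1}$ is finite, because $f$ is continuously differentiable, bounded, and monotone near $\pm\infty$. Also $\|f-f(\cdot+w)\|_{L^1}\le|w|\,\|f'\|_{L^1}$. Put $p=\int_Uf>0$. By Lemma S.1, the left side of (8) is at least
$$
c\int_{-\varepsilon}^{\varepsilon}\sum_{n\ge0}\big(p-3n|w|\,\|f'\|_{L^1}\big)^+dw\ \ge\ c\int_{-\varepsilon}^{\varepsilon}\frac{p^2}{6|w|\,\|f'\|_{L^1}}\,dw=\infty .
$$
This contradicts (8), so $m_0$ is the only invariant probability measure. ∎
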